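\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wl}{\underline{w}}
\newcommand{\wu}{\bar{w}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}

\title{One-Pass Kaczmarz for Rank Aggregation\\ at the Cram\'er--Rao Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of Bradley--Terry--Luce (BTL) weights from $k$ comparisons on each edge of a connected graph with minimum degree $d$ and Laplacian spectral gap $\lambda$. We give an asynchronous Kaczmarz scheme that reads each comparison once, updates only the two items involved, and then discards the comparison. The mean square error of every weight is within a factor $1+\epsilon$ of the Cram\'er--Rao bound as soon as $k$ exceeds $1/\sqrt{d\lambda}$, up to logarithmic factors and a polynomial in $1/\epsilon$ and the dynamic range. On well connected graphs $k=1$ suffices. No estimator has a smaller local minimax error, and no scheme of this local kind has a threshold of smaller order in $d$ and $\lambda$. A variant without tuning parameters improves the error bound of Borkar, Karamchandani and Mirani on every graph, with no condition on $k$.
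\end{abstract}

\section{Introduction}

In rank aggregation from pairwise comparisons, each of $N$ items has an unknown weight, and the weights must be inferred from noisy contests between pairs of items. When contests arrive one at a time, as in a game server or a recommendation system, one would like each result to trigger only a small update at the two items concerned. This paper asks how much accuracy such a restriction costs under the Bradley--Terry--Luce (BTL) model.

Borkar, Karamchandani and Mirani \cite{BKM} proposed the randomized Kaczmarz method as a distributed solver for this problem. They compare the endpoints of each of the $M$ edges of a graph $k$ times and fit the empirical log-odds by least squares. Their main theorem states that for $k=\Omega(\log N)$ the limit $\hat w$ of the iteration satisfies, with high probability,
\begin{equation}\label{eq:old}
\frac{\|\hat w-w\|^2}{\|w\|^2}=O\!\left(\frac{b^4M\lambda_{\max}\log M}{kN\lambda^2}\right).
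\end{equation}
Here $b$ is the dynamic range of the weights, and $\lambda,\lambda_{\max}$ are the extreme non-zero Laplacian eigenvalues.

We replace the right side of \eqref{eq:old} by the best possible quantity, $1+\epsilon$ times the Cram\'er--Rao bound (Theorem~\ref{thm:main}). For the normalized weight error, the Cram\'er--Rao bound is at most $8b/(k\lambda)$. Our guarantee is for the output of a single pass over the data, and it holds for each item separately. The assumption $k=\Omega(\log N)$ is replaced by $k=\widetilde\Omega(1/\sqrt{d\lambda})$ for fixed $b$ and $\epsilon$, where $d$ is the minimum degree. We prove that both the error and this threshold are optimal, the latter up to logarithms and among local schemes (Propositions~\ref{prop:vt} and~\ref{prop:local}). A simpler scheme has mean square error $O(b^3/(k\lambda))$ for every $k\ge1$ (Proposition~\ref{prop:plain}).

To obtain this we apply the Kaczmarz method to a different linear system, whose projections can be estimated without bias from a single comparison. The resulting noise is multiplicative, and momentum amplifies it. The main work is to show that momentum spread over several time scales keeps the noise small at every node, although the comparisons are drawn without replacement.

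\subsection{Related work}

We take $b$ to be bounded in this discussion. Among centralized methods, Rank Centrality \cite{NOS} has a spectral error bound, and constrained maximum likelihood attains squared error $O(1/(k\lambda))$ per item \cite{Shah}. Hendrickx, Olshevsky and Saligrama \cite{HOS19} showed that log-odds least squares has squared error $O(R_{\max}/k)$, where $R_{\max}$ is the largest effective resistance. They require $k=\Omega(E_{\max}\log^2N)$, where $E_{\max}=M$ on a $2$-connected graph. They later found the minimax rate for large $k$ up to a constant factor \cite{HOS20}. Chen \cite{Chen} gave resistance bounds for maximum likelihood under a compatibility condition. The sharp constant is known for Erd\H{o}s--R\'enyi graphs \cite{GSZ}. Most recently, Yang and Ma \cite{YM} proved entrywise error $\widetilde O(1/\sqrt{k\lambda})$ when $k\lambda=\Omega(\log N)$. Han, Luo and Xu \cite{HLX} proved a resistance bound with a spectral remainder when $k\lambda\gg\log^2N$. They also obtain efficient asymptotic normality for a pair at resistance $R$ when $k\lambda^2R\gg\log^4N$.

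The closest on-line result is that of Olesker-Taylor and Zanetti \cite{OZ}, for time-averaged Elo ratings with a global projection step and independently sampled edges. In our notation their squared error per item is $O(M\log^2N/(kN\lambda^2))$.

Several of our ingredients are borrowed. The linear system consists of the balance equations of \cite{NOS}. Reweighting them by a pilot estimate to gain efficiency comes from \cite{MG,FLWY}, and iterate averaging from \cite{PJ}. Continuous-time momentum for gossip is due to \cite{Even}, and the use of several momentum variables to \cite{Lucas}. Longer memory as a remedy for multiplicative noise is studied in \cite{YV,Yar}. Lemma~\ref{lem:graph} uses a standard count along geodesics; see \cite{LO} for related spectral estimates. Matrix concentration and stability arguments were used for sampling without replacement in \cite{Shamir} and \cite{NJN} respectively.

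\section{The model and the algorithm}\label{sec:model}

Let $\G$ be a simple connected graph with $N\ge2$ nodes, $M$ edges and minimum degree $d$. Orient the edges arbitrarily and put $l_e=\e_i-\e_j$ for $e=(i,j)$. The Laplacian $\Lap=\sum_el_el_e^T$ has smallest non-zero eigenvalue $\lambda\in[N^{-2},2d]$.

Node $i$ has weight $w_i>0$, and we fix the scale by $\sum_iw_i=N$. Let $\wl,\wu$ be the extreme weights and suppose $\wu/\wl\le b$, so that $w_i\in[1/b,b]$. As in \cite{BKM}, each edge carries exactly $k$ comparisons. In each of them $i$ beats $j$ with probability $p_{ij}=w_i/(w_i+w_j)$, independently. The comparisons arrive at independent uniform times in $[0,k]$, independent of the outcomes. For stored data, the algorithm draws these times itself.

Set
\[
I_e=p_{ij}p_{ji},\quad \I=\sum_eI_el_el_e^T,\quad D=\operatorname{diag}(w),\quad \Pi=D-ww^T/N,\quad \Sigma=\Pi\I^\dagger\Pi .
\]
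The Fisher information for $\log w$ is $k\I$, and $\Pi$ is the Jacobian of the normalized weights with respect to $\log w$. Thus $\Sigma/k$ is the Cram\'er--Rao matrix for $w$.

The weights solve the equations $p_{ij}x_j-p_{ji}x_i=0$, one for each edge. In the inner product $x^TD^{-1}x'$, the Kaczmarz projection onto the equation of $e=(i,j)$ is
\[
x\mapsto x+(p_{ij}x_j-p_{ji}x_i)\,l_e .
\]
This map is linear in $p_{ij}$. Replacing $p_{ij}$ by one outcome therefore gives an unbiased step, in which the loser passes its value to the winner. We relax this step and add momentum.

Fix $\epsilon\in(0,1)$ and a sufficiently large absolute constant $K_0\ge12$. Let $J$ be the least positive integer with $4^J\ge512Jb^3d/\lambda$, and put
\begin{gather*}
\rho=\frac{\epsilon}{K_0b^2},\qquad \eta=\frac{\rho^2}{2^{15}b^3J^4},\qquad \beta=\eta^2d,\qquad \alpha=2^{-J}\eta d,\\
\mu_r=2^r\alpha\quad(1\le r\le J),\qquad \delta=\frac{\rho}{20J},\qquad T_0=\frac{\delta k}{24b^2}.
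\end{gather*}
With $\ell=\log(3+bd/\lambda)$, minimality of $J$ gives
\begin{equation}\label{eq:alpha}
J=O(\ell),\qquad 1/\alpha=O\big((bJ)^{9/2}\rho^{-2}/\sqrt{d\lambda}\big).
\end{equation}

A \emph{phase} of length $T$, with edge gains $c_e\in[b^{-2},1]$, works as follows. Time is measured from the start of the phase.
\begin{enumerate}
\item Comparisons before time $T_0$ are ignored. At time $T_0$, node $i$ sets $x_i=1$ and $u_{i1}=\dots=u_{iJ}=0$.
\item Between comparisons, $\dot x_i=\sum_ru_{ir}$ and $\dot u_{ir}=-\mu_ru_{ir}$.
\item When $i$ beats $j$ on edge $e$, put $F=c_ex_j$. Add $\eta F$ to $x_i$ and $\beta F$ to each $u_{ir}$. Subtract the same amounts at $j$.
\item Node $i$ outputs the average $\bar x_i$ of $x_i(t)$ over $[2T_0,T]$, clipped to $[1/b,b]$.
\end{enumerate}
The algorithm runs one phase on $[0,3T_0]$ with $c_e=1$, and obtains a pilot estimate $\tilde w$. It then runs a second phase on $[3T_0,k]$ with
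\[
c_e=\frac{2}{b(\tilde w_i+\tilde w_j)},
\]
and returns the output $\hat w$ of that phase.

Step 2 and the running integral of $x_i$ have closed forms, so a node computes only when it is compared or reports. It stores $J+O(1)$ real numbers, and a comparison costs $O(J)$ real operations.

\section{Convergence of the iterates}\label{sec:conv}

In this section we consider one phase, and condition on its gains and on the set of comparisons that fall in it. Their arrival times $t_n$ are then independent and uniform on $[0,T]$. Write $e_n$ for the edge of comparison $n$. Constants in $O(\cdot)$ are absolute and independent of $K_0$. The symbol $\poly$ denotes a quantity at most $(N/\rho)^{O(1)}$; such a bound does not involve $k$.

For $e=(i,j)$ define
\[
\theta_e=c_e(w_i+w_j),\qquad \gamma_e=\theta_eI_e,\qquad S_e=\gamma_eD^{-1/2}l_el_e^TD^{-1/2},
\]
and let $S=\sum_eS_e$ and $Q=\sum_e\theta_eS_e$. The matrix $S_e/c_e$ is the orthogonal projector onto a vector supported on $\{i,j\}$. Consequently
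\begin{equation}\label{eq:basic}
\tr(BS_e)\le B_{ii}+B_{jj}\ \text{ for }B\succeq0,\qquad\text{and also}\qquad 2\wu b^{-3}S\preceq Q\preceq2\wu S .
\end{equation}
The range of $S$ is $H=\{y:\sum_i\sqrt{w_i}\,y_i=0\}$. Functions of $S$ are taken on $H$ and set to zero on $H^\perp$.

The updates preserve $\sum_ix_i=N$ and $\sum_iu_{ir}=0$. Hence $y=D^{-1/2}(x-w)$ and $z_r=D^{-1/2}u_{\cdot r}$ stay in $H$. At comparison $n$, on $e=(i,j)$, they jump by $\eta$ and $\beta$ times
\[
-S_ey(t_n-)+\xi_n,\qquad \xi_n=c_e(X_n-p_{ij})(x_i+x_j)D^{-1/2}l_e .
\]
Here $X_n$ indicates that $i$ wins, and $x$ is evaluated at $t_n-$. Given all arrival times and the earlier outcomes, $\xi_n$ has mean zero, and $\langle\phi,\xi_n\rangle$ has variance
\begin{equation}\label{eq:noise}
\theta_e\Big(\frac{x_i+x_j}{w_i+w_j}\Big)^2\phi^TS_e\phi .
\end{equation}

\subsection{The averaged dynamics}

The minimum degree enters through the following inequality.

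\begin{lemma}\label{lem:graph}
If $\min_jf_j\le0\le\max_jf_j$, then $f_i^4\le40\,\|f\|^2f^T\Lap f/d$ for every $i$.
\end{lemma}

\begin{proof}
Write $F=\|f\|^2$ and $W=f^T\Lap f$. Every node $a$ satisfies
\begin{equation}\label{eq:nbr}
df_a^2\le2\sum_{j\sim a}f_j^2+2\sum_{j\sim a}(f_a-f_j)^2 .
\end{equation}
If $W\ge F$, this gives $f_i^2\le4W/d$, which we multiply by $f_i^2\le F$. Suppose $W<F$ and, by symmetry, $f_i>0$. Take a shortest path $P$ from $i$ to $\{f\le0\}$. Any node is adjacent to at most three nodes of $P$. Summing \eqref{eq:nbr} therefore gives $\sum_{a\in P}f_a^2\le(6F+4W)/d\le10F/d$. Telescoping $\max(f,0)^2$ along $P$, we get
\[
f_i^2\le\sum_{(a,a')\in P}|f_a-f_{a'}|\,(|f_a|+|f_{a'}|)\le2\sqrt{W\cdot10F/d}.\qedhere
\]
\end{proof}

Let $y\in H$ and $f=D^{-1/2}y$. Since $\gamma_e\ge\wl/(2b^2)$, we have $f^T\Lap f\le2b^2y^TSy/\wl$. Also $\|f\|^2\le\|y\|^2/\wl$, and $\|y\|^2=\min_c\sum_iw_i(f_i-c)^2\le\wu f^T\Lap f/\lambda$. Writing $\sigma_{\min}$ for the smallest non-zero eigenvalue of $S$, we obtain
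\begin{equation}\label{eq:gap}
\sigma_{\min}\ge\frac{\lambda}{2b^3}\ge256Jd\,4^{-J},\qquad y_i^2\le\frac{9b^2}{\sqrt d}\,\|y\|\,\|S^{1/2}y\| .
\end{equation}

For $\sigma\ge\sigma_{\min}$ consider the scalar system
\[
\dot q_0=-\sigma\phi,\qquad \dot q_r=q_0-\mu_rq_r,\qquad \phi=\eta q_0+\beta\sum_{r=1}^Jq_r,
\]
started from $q_0=1$ and $q_1=\dots=q_J=0$. Denote the resulting $q_0$ and $\phi$ by $g_\sigma$ and $h_\sigma$. Their Laplace transforms are
\[
\hat g_\sigma(s)=\frac1{s+\sigma\psi(s)},\qquad \hat h_\sigma(s)=\frac{\psi(s)}{s+\sigma\psi(s)},\qquad \psi(s)=\eta+\sum_{r=1}^J\frac{\beta}{s+\mu_r}.
\]

\begin{lemma}\label{lem:filter}
Both transforms have all their poles in $\operatorname{Re}s<-\alpha$, and $\sigma|\hat h_\sigma(s)|\le20J$ for $\operatorname{Re}s\ge-\alpha$. Moreover
\[
\int_0^\infty e^{2\alpha v}g_\sigma^2\,dv\le\frac{221J^2}{\alpha},\qquad \sigma\int_0^\infty e^{2\alpha v}h_\sigma^2\,dv\le1024J^3\big(\eta+\sqrt{\beta/\sigma}\big).
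\]
\end{lemma}

The proof is in the appendix. Let $g_S(v),h_S(v)$ be the corresponding functions of $S$. As $g_\sigma(v)=\sigma\int_v^\infty h_\sigma$, Cauchy--Schwarz gives $\|g_S(v)\|\le\poly\cdot e^{-\alpha v}$. The amplification of noise is measured by
\[
A=\int_0^\infty e^{2\alpha v}Sh_S(v)^2\,dv .
\]

\begin{lemma}\label{lem:diag}
For every $i$, we have $A_{ii}\le\rho^2/b$ and $S^\dagger_{ii}\le\rho^2/(b\alpha)$.
\end{lemma}

\begin{proof}
Let $P_t$ be the spectral projector of $S$ for $(0,t]$. Applying \eqref{eq:gap} to $y=P_t\e_i$ gives $(P_t)_{ii}\le9b^2\sqrt{t/d}$. So the eigenvalues in $(t/4,t]$ contribute at most $18b^2/\sqrt d$ to $(S^{-1/2})_{ii}$. The interval $[\sigma_{\min},d]$ is covered by $J$ such ranges, and eigenvalues above $d$ contribute at most $1/\sqrt d$. Thus $(S^{-1/2})_{ii}\le19Jb^2/\sqrt d$. By Lemma~\ref{lem:filter}, $A_{ii}\le1024J^3\eta(1+19Jb^2)\le\rho^2/b$.

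Applying \eqref{eq:gap} to $y=S^\dagger\e_i$ gives $S^\dagger_{ii}\le9b^2/\sqrt{d\sigma_{\min}}\le b^2\eta/\alpha\le\rho^2/(b\alpha)$.
\end{proof}

\subsection{The random dynamics}

Let $U_s=\{n:t_n\le s\}$. Call time $s$ \emph{regular} if
\[
(1-\delta)S\preceq\frac1s\sum_{n\in U_s}S_{e_n}\preceq(1+\delta)S,\qquad \frac1s\sum_{n\in U_s}\theta_{e_n}S_{e_n}\preceq(1+\delta)Q .
\]
Let $\Omega_t$ be the event that all times in $[T_0,t)$ are regular, and define
\[
V(t)=\max_{i,U}\ \E\big[(x_i(t)/w_i-1)^2\,\one_{\Omega_t}\mid U_t=U\big].
\]
Given $U_t=U$, the comparisons in $U$ have independent uniform times in $[0,t]$. There are finitely many comparisons, so $V$ is bounded on $[T_0,T]$.

Fix $t$, condition on $U_t$, and let $a\in H$. We study
\[
Y=\int\langle a,y(t-v)\rangle\,\nu(dv),
\]
where $\nu$ is either the unit mass at $0$ or the uniform law on an interval $[0,\tau]\subset[0,t-T_0]$. Define adjoint vectors $q_0,\dots,q_J$ in the reversed time $v$, starting from zero at $v=0-$. Put $\phi=\eta q_0+\beta\sum_{r\ge1}q_r$. Between comparisons let
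\[
dq_0=a\,\nu(dv),\qquad \dot q_r=q_0-\mu_rq_r .
\]
At $v=t-t_n$, subtract $S_{e_n}\phi_n$ from $q_0$, where $\phi_n=\phi(v-)$.

Between comparisons, the pairing $\langle q_0(v),y(t-v)\rangle+\sum_r\langle q_r(v),z_r(t-v)\rangle$ has increment $\langle a,y\rangle\,\nu(dv)$. Across comparison $n$ it changes by $-\langle\phi_n,\xi_n\rangle$. Therefore
\begin{equation}\label{eq:dual}
Y=\langle q_0(t-T_0),y(T_0)\rangle+\sum_{T_0<t_n\le t}\langle\phi_n,\xi_n\rangle .
\end{equation}
The adjoint does not depend on the outcomes, so these terms are orthogonal given the arrival times.

Let $\chi_v$ indicate that $v\le t-T_0$ and that time $t-v$ is regular. It is predictable in reversed time. We modify the adjoint as follows: while $\chi_v=0$, the jumps are omitted and $q_0$ has the additional drift $-S\phi$. This defines it for all $v\ge0$ and leaves \eqref{eq:dual} valid on $\Omega_t$. In reversed time, each comparison in $U_{t-v}$ arrives at rate $1/(t-v)$. Hence
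\[
dq_0=-S\phi\,dv+a\,\nu(dv)+d\zeta,\qquad d\zeta=S^{1/2}\Delta_vS^{1/2}\phi\,dv+dm,
\]
where $\|\Delta_v\|\le\delta$ and $m$ is the compensated sum of the jumps $-\chi S_{e_n}\phi_n$. By variation of constants,
\begin{equation}\label{eq:voc}
q_0=g_S*(a\nu+d\zeta),\qquad \phi=\phi^0+h_S*d\zeta,\qquad \phi^0:=h_S*(a\nu).
\end{equation}
For $\kappa\in\{0,\alpha\}$ let $\en{\phi}_\kappa^2=\E\int_0^\infty e^{2\kappa v}\phi^TS\phi\,dv$. This is finite by Lemma~\ref{lem:filter}, since the forcing in \eqref{eq:voc} has bounded support and bounded variation.

\begin{lemma}\label{lem:adj}
For $\kappa\in\{0,\alpha\}$, we have $\en{\phi-\phi^0}_\kappa\le4\rho\,\en{\phi^0}_\kappa$. For every $v\ge0$,
\begin{equation}\label{eq:decay}
\en{\phi}_\alpha^2+e^{2\alpha v}\,\E\|q_0(v)\|^2\le\poly\cdot\|a\|^2\Big(\int e^{\alpha v'}\nu(dv')\Big)^2 .
\end{equation}
Furthermore,
\begin{equation}\label{eq:master}
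\E[Y^2\one_{\Omega_t}]\le\poly\cdot\E\|q_0(t-T_0)\|^2+(1+\delta)\,\E\int_0^{t-T_0}\Big(1+\sqrt{V(t-v)}\Big)^2\phi^TQ\phi\,dv .
\end{equation}
\end{lemma}

\begin{proof}
By Plancherel's theorem and Lemma~\ref{lem:filter}, the drift part of $h_S*d\zeta$ has norm at most $20J\delta\en{\phi}_\kappa=\rho\en{\phi}_\kappa$. By \eqref{eq:basic} and Lemma~\ref{lem:diag}, $S_eAS_e=\tr(AS_e)S_e\preceq2\rho^2S_e$. The martingale isometry and Fubini's theorem now give
\[
\en{h_S*dm}_\kappa^2\le\E\int e^{2\kappa v}\frac{\chi_v}{t-v}\sum_{n\in U_{t-v}}\phi^TS_{e_n}AS_{e_n}\phi\,dv\le4\rho^2\en{\phi}_\kappa^2 .
\]
So $\en{\phi-\phi^0}_\kappa\le3\rho\en{\phi}_\kappa$. The first assertion follows because $\rho\le1/12$.

Minkowski's inequality gives $\en{\phi^0}_\alpha\le(a^TAa)^{1/2}\int e^{\alpha v}\nu(dv)$, which bounds the first term of \eqref{eq:decay}. For the second term use \eqref{eq:voc}. The source is handled by the pointwise bound on $g_S$. The drift contributes at most $\poly\cdot\en{\phi}_\alpha^2$, by Cauchy--Schwarz and the integral bound on $g_\sigma$. So does the martingale, by the isometry, the pointwise bound and $S_e^2\preceq S_e$.

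For \eqref{eq:master}, square \eqref{eq:dual} on $\Omega_t$ and use orthogonality and \eqref{eq:noise}. In term $n$, condition on $t_n$ and on all later arrivals. This fixes $\phi_n$, $\chi_{t-t_n}$ and the set of earlier comparisons, whose times remain independent and uniform on $[0,t_n]$. We have $\one_{\Omega_t}\le\chi_{t-t_n}\one_{\Omega_{t_n}}$. Also, $(x_i+x_j)/(w_i+w_j)$ is a convex combination of $x_i/w_i$ and $x_j/w_j$. So term $n$ has conditional mean at most
\[
\chi_{t-t_n}\big(1+\sqrt{V(t_n)}\big)^2\,\theta_{e_n}\phi_n^TS_{e_n}\phi_n .
\]
Replace the sum over $n$ by its compensator in reversed time and use regularity.
\end{proof}

Inequality \eqref{eq:master} bounds $V$ in terms of its own past. Solving this recursion, which we do in the appendix, shows that every iterate reaches a small neighbourhood of its weight at the rate $\alpha$ of \eqref{eq:alpha}.

\begin{theorem}\label{thm:conv}
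For $T_0\le t\le T$, we have $V(t)\le32\rho^2+\poly\cdot e^{-2\alpha(t-T_0)}$.
\end{theorem}

\section{Error Analysis}\label{sec:error}

Averaging removes the remaining fluctuation, and gives our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ with the following property. Consider any connected graph $\G$, any weights with dynamic range at most $b$, and any $\epsilon\in(0,1)$. Suppose each edge is compared $k\ge1$ times, where
\begin{equation}\label{eq:threshold}
k\ \ge\ K\,b^{17}\epsilon^{-5}\ell^{8}\,\frac{\log N}{\sqrt{d\lambda}},\qquad \ell=\log(3+bd/\lambda).
\end{equation}
Then the output of the algorithm of Section~\ref{sec:model} satisfies
\[
\E(\hat w_i-w_i)^2\le(1+\epsilon)\,\frac{\Sigma_{ii}}{k}\qquad\text{for every }i.
\]
In particular, if $R_{\max}$ is the largest effective resistance in $\G$,
\[
\frac{\E\|\hat w-w\|^2}{\|w\|^2}\le(1+\epsilon)\frac{\tr\Sigma}{k\|w\|^2}\le(1+\epsilon)\frac{4bR_{\max}}{k}\le(1+\epsilon)\frac{8b}{k\lambda}.
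\]
\end{theorem}

\begin{proof}
Let $K_1$ be a large absolute constant. By \eqref{eq:alpha}, we can choose $K$ in terms of $K_0$ and $K_1$ so that \eqref{eq:threshold} implies
\begin{equation}\label{eq:T0}
\alpha T_0\ge K_1J^2\rho^{-2}\log N .
\end{equation}
The averaging time $\tau=T-2T_0$ is $T_0$ in the first phase and $k-5T_0\ge T_0$ in the second. We establish four claims.

\medskip\noindent\textit{Claim 1: In each phase, $\Omega_T$ fails with (unconditional) probability at most $\rho^4/(b^6Nk)$.}

\smallskip
We use the matrix Chernoff bound \cite{Tropp}. Let $Z$ be a sum of independent positive semidefinite matrices of dimension at most $N$ and norm at most $R$, and let $0<x<1$. If $\E Z\succeq\mu\,\mathrm{Id}$, then $\lambda_{\min}(Z)\ge(1-x)\mu$ except with probability $Ne^{-x^2\mu/(3R)}$. If $\E Z\preceq\mu\,\mathrm{Id}$, then $\lambda_{\max}(Z)\le(1+x)\mu$ with the same bound on the exception.

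We apply this on $H$ to
\[
Z_s=\sum_{n\in U_s}S^{-1/2}S_{e_n}S^{-1/2},\qquad Z_s'=\sum_{n\in U_s}\theta_{e_n}Q^{-1/2}S_{e_n}Q^{-1/2}.
\]
By \eqref{eq:basic} and Lemma~\ref{lem:diag}, all summands have norm at most $2b^2\rho^2/\alpha\le\rho/\alpha$. In the first phase both sums have mean $s\,\mathrm{Id}$.

For the second phase, condition on the first and suppose that its event $\Omega_T$ holds. The new gains lie in $[b^{-2},1]$. With these gains, the comparisons of the first phase therefore satisfy $\sum_nS_{e_n}\preceq6b^2T_0S=\delta kS/4$. Each remaining comparison belongs to $U_s$ independently with probability $s/(k-3T_0)$. Hence $\E Z_s\succeq(1-\delta/4)s\,\mathrm{Id}$, and both means are at most $(1+\delta/4)s\,\mathrm{Id}$.

In either phase, take $x=\delta/4$ at the times $T_0(1+\delta/4)^j\le T$ and at $T$. Both sums increase with $s$, and $(1+\delta/4)^3\le1+\delta$. So the bounds at these times imply $\Omega_T$. The total failure probability is $O(N/\delta)e^{-\Lambda}$, where $\Lambda=\delta^2\alpha T_0/(96\rho)$. By \eqref{eq:T0}, $\Lambda\ge K_1\log N/(38400\rho)$. Since $k\le\poly\cdot\Lambda$, the claim follows for large $K_1$.

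\medskip\noindent\textit{Claim 2: Let $\bar y=D^{-1/2}(\bar x-w)$. Under the conditioning of Section~\ref{sec:conv}, every $a\in H$ satisfies}
\[
\E\big[\langle a,\bar y\rangle^2\one_{\Omega_T}\big]\le\frac{1+O(b^2\rho)}{\tau}\,a^TS^\dagger QS^\dagger a .
\]

Use \eqref{eq:master} with $t=T$ and $\nu$ uniform on $[0,\tau]$. By Theorem~\ref{thm:conv},
\[
\big(1+\sqrt{V(T-v)}\big)^2\le1+\rho+(1+1/\rho)V(T-v)\le1+O(\rho)+\poly\cdot e^{2\alpha(v-T_0-\tau)} .
\]
We have $\int e^{\alpha v}\nu(dv)\le e^{\alpha\tau}/(\alpha\tau)$. With \eqref{eq:decay}, this yields
\begin{equation}\label{eq:two}
\E\big[\langle a,\bar y\rangle^2\one_{\Omega_T}\big]\le(1+O(\rho))\,\E\int_0^\infty\phi^TQ\phi\,dv+\poly\cdot\frac{e^{-2\alpha T_0}\|a\|^2}{\tau^2}.
\end{equation}
Now $1/\tau\le\alpha$ and $\|a\|^2\le\poly\cdot a^TS^\dagger QS^\dagger a$. So by \eqref{eq:T0} the last term is at most $\rho\,a^TS^\dagger QS^\dagger a/\tau$.

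Let $\phi^*=\tau^{-1}S^\dagger a\,\one_{[0,\tau]}$. Since $\dot g_\sigma=-\sigma h_\sigma$ and $g_\sigma(0)=1$,
\[
\phi^0(v)-\phi^*(v)=\tau^{-1}S^\dagger\big(g_S(v-\tau)\one_{v>\tau}-g_S(v)\big)a .
\]
Lemma~\ref{lem:filter} gives $\en{\phi^0-\phi^*}_0\le30J(\alpha\tau)^{-1/2}\en{\phi^*}_0$. By \eqref{eq:T0} and Lemma~\ref{lem:adj}, $\en{\phi-\phi^*}_0=O(\rho)\en{\phi^*}_0$. By \eqref{eq:basic}, passing from $S$ to $Q$ multiplies this relative error by at most $b^{3/2}$. Finally $\int\phi^{*T}Q\phi^*\,dv=a^TS^\dagger QS^\dagger a/\tau$, and \eqref{eq:two} gives the claim.

\medskip\noindent\textit{Claim 3: The pilot satisfies $\E(\tilde w_i/w_i-1)^2=O(\rho^4)$ for every $i$.}

\smallskip
Clipping does not increase the error. Apply Claim 2 to the projection of $\e_i$ on $H$, and use $Q\preceq2\wu S$. The contribution of $\Omega_T$ is then $O(bS^\dagger_{ii}/T_0)$, which is $O(\rho^4)$ by Lemma~\ref{lem:diag} and \eqref{eq:T0}. Outside $\Omega_T$ the squared relative error is at most $b^4$, and Claim 1 applies.

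\medskip\noindent\textit{Claim 4: In the second phase, if $a$ is the projection of $\sqrt{w_i}\,\e_i$ on $H$, then}
\[
\E[a^TS^\dagger QS^\dagger a]\le(1+O(b^4\rho^4))\,\Sigma_{ii}.
\]

Define two flows by
\[
f_e=\gamma_e\,l_e^TD^{-1/2}S^\dagger a,\qquad f_e^*=I_e\,l_e^T\I^\dagger\Pi\e_i .
\]
They satisfy $\sum_ef_el_e=D^{1/2}a=\Pi\e_i=\sum_ef_e^*l_e$, so $o=f-f^*$ is a circulation. Use the inner product $(f,f')=\sum_ef_ef_e'/I_e$, with norm $|\cdot|$. Then $|f|^2=a^TS^\dagger QS^\dagger a$ and $|f^*|^2=\Sigma_{ii}$.

For $e=(j,j')$ put $r_e=(\tilde w_j+\tilde w_{j'})/(w_j+w_{j'})\ge b^{-2}$, so that $r_e\gamma_e=2I_e/b$. Both $f_e^*/I_e$ and $r_ef_e/I_e$ are gradients. Hence $f^*$ and $rf$ are orthogonal to $o$. It follows that
\[
b^{-2}|o|^2\le(o,ro)=-(o,(r-1)f^*),\qquad |f|^2=|f^*|^2+|o|^2\le|f^*|^2+b^4|(r-1)f^*|^2 .
\]
The flow $f^*$ is deterministic, and $\E(r_e-1)^2=O(\rho^4)$ by Claim 3 and convexity. This proves the claim.

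\medskip
For the vector $a$ of Claim 4 we have $\langle a,\bar y\rangle=\bar x_i-w_i$. Since $k-5T_0\ge(1-\rho)k$, Claims 1, 2 and 4 give
\[
\E(\hat w_i-w_i)^2\le(1+O(b^2\rho))\frac{\Sigma_{ii}}k+\frac{\rho^4}{b^4Nk}.
\]
From $\|\I\|\le N/4$ and $\Pi_{ii}\ge1/(2b^2)$ we get $\Sigma_{ii}\ge1/(b^4N)$, so the last term is absorbed. As $b^2\rho=\epsilon/K_0$, a large $K_0$ gives the first assertion.

For the second, note that $I_e\ge1/(4b)$ and $\Pi\e_i=w_i\sum_j(w_j/N)(\e_i-\e_j)$. Convexity gives $\Sigma_{ii}\le4bw_i^2R_{\max}$, and $R_{\max}\le2/\lambda$.
\end{proof}

We add three comments, with $b$ and $\epsilon$ fixed.
\begin{enumerate}
\item For an Erd\H{o}s--R\'enyi graph with edge probability $p\ge K'\log N/N$, both $d$ and $\lambda$ are $\Theta(Np)$ with high probability. If $K'$ is large, \eqref{eq:threshold} holds with $k=1$, and $J=O(1)$. The squared error is $O(1/(kNp))$, whereas \eqref{eq:old} gives $O(\log N/k)$. A total of $O(N\log N)$ comparisons makes the error tend to zero, while \cite{BKM} needs order $N\log^2N$ for a small constant error.

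\item On the three-dimensional torus of side $n$, we have $\lambda=\Theta(n^{-2})$ and $R_{\max}=\Theta(1)$. The bounds \eqref{eq:old} and \cite{OZ} are $\widetilde O(n^4/k)$. Up to logarithms, \cite{HOS19} requires $k\ge n^3$, the consistency results of \cite{YM,HLX} require $k\ge n^2$, and the condition quoted from \cite{HLX} for efficiency is $k\ge n^4$. Theorem~\ref{thm:main} gives squared error $O(1/k)$, with the sharp constant, for $k=\Omega(n\log^9n)$.

\item The constants and exponents in \eqref{eq:threshold} have not been optimized, and are too large to guide practical tuning. The algorithm assumes a common clock and knowledge of $k,b,d,\lambda$.
\end{enumerate}

\section{Remarks and Extensions}

The proofs for this section are in the appendix.

\begin{enumerate}
\item \textit{Optimality of the error.} The Cram\'er--Rao bound concerns unbiased estimators. In the range of Theorem~\ref{thm:main}, neither bias nor centralized computation can improve on it.

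\begin{proposition}\label{prop:vt}
Assume \eqref{eq:threshold}. For every estimator $\hat w$ there is a weight vector $w'$, with $\sum_iw_i'=N$ and $\max_i|\log(w_i'/w_i)|\le\epsilon$, such that
\[
\E_{w'}\|\hat w-w'\|^2\ge(1-O(\epsilon))\tr\Sigma/k .
\]
\end{proposition}

\item \textit{Optimality of the threshold.} Call a scheme \emph{local} if nodes communicate only when a comparison between them arrives, and each node outputs its own estimate at time $k$. Memory, messages and computation are unrestricted. The nodes may know $\G$ and share a clock and random bits. Our algorithm is local.

\begin{proposition}\label{prop:local}
Let $\G$ be $d$-regular. Suppose its nodes form $n$ equal groups in cyclic order, where $8\mid n$, and every edge lies within a group or joins consecutive groups. If $k\le n/(90d)$, then for every local scheme there is a $w$ of dynamic range at most $2$ with
\[
\E\min_{c\in\mathbb R}\|c\hat w-w\|^2\ge\|w\|^2/170 .
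\]
\end{proposition}

For any even $d$, take groups of $d/2$ nodes and join consecutive groups completely. Then $\lambda=d(1-\cos(2\pi/n))\ge8d/n^2$, so the proposition applies whenever $k\le1/(32\sqrt{d\lambda})$. It also applies to tori of fixed dimension, where $1/\sqrt{d\lambda}=\Theta(n)$. On these graphs, the best local scheme passes from constant error to full efficiency within a polylogarithmic range of $k$. We do not claim that the threshold is necessary on every graph.

\item \textit{A scheme without parameters.} Start from $x=\one$ at time $0$. At each comparison let the loser give half of its value to the winner. Let $\hat w$ be the average of $x(t)$ over $[0,k]$.

\begin{proposition}\label{prop:plain}
For every connected graph and every $k\ge1$, this scheme satisfies
\[
\E\|\hat w-w\|^2/\|w\|^2\le102\,b^3/(k\lambda).
\]
Suppose also that $M\ge2$ and $k\ge m:=\lceil32\log M\rceil$. Run $m$ copies on disjoint sets of $\lfloor k/m\rfloor$ comparisons per edge, and take coordinatewise medians. The squared normalized error is then $O(b^3\log M/(k\lambda))$ with probability at least $1-1/M$.
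\end{proposition}

The last bound holds under the hypothesis of \cite{BKM}. It is smaller than \eqref{eq:old} by the factor $b(M/N)(\lambda_{\max}/\lambda)$.
\end{enumerate}

\section{Conclusions}

Once each edge carries $\widetilde\Omega(1/\sqrt{d\lambda})$ comparisons, a Kaczmarz scheme that uses each comparison once, at its two endpoints, estimates BTL weights as accurately as any centralized method. In general no local scheme can do so substantially sooner. It remains open to find the right powers of $b$ and of the logarithms in the threshold, and to determine the threshold of each individual graph.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
We use $\beta=\eta\mu_J$ and $\sigma\beta\ge256J\alpha^2$, the latter from \eqref{eq:gap}. Let $\operatorname{Re}s\ge-\alpha$, and put
\[
z=s+\alpha,\qquad R=|z|+\alpha,\qquad P=\eta+\beta/R,\qquad m_r=\mu_r-\alpha\ge\alpha .
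\]
Since $\operatorname{Re}z\ge0$, we have $|z+m_r|\ge R/\sqrt2$. Hence $|\psi(s)|\le2JP$.

Next, $\operatorname{Re}(z+m_r)^{-1}\ge m_r/(R+m_r)^2>0$. If $R\le\mu_J$, the least $r$ with $\mu_r\ge R$ has $m_r\in[R/2,2R]$, and contributes at least $2\beta/(9R)$ to $\operatorname{Re}\psi$. If $R>\mu_J$, then $\eta\ge\beta/R$. In both cases $\operatorname{Re}\psi(s)\ge P/5$.

We claim that $|s+\sigma\psi|\ge\sigma P/10$. If $\sigma P\ge10\alpha$, this follows by taking real parts. Otherwise $R>\sigma\beta/(10\alpha)>25J\alpha$, and
\[
|s+\sigma\psi|\ge(R-2\alpha)-20J\alpha\ge\alpha>\sigma P/10 .
\]
Thus $s+\sigma\psi$ does not vanish in the half-plane, and
\[
\sigma|\hat h_\sigma|\le20J,\qquad |s\hat g_\sigma|=|1-\sigma\hat h_\sigma|\le21J .
\]
Both transforms are strictly proper rational functions. We may therefore apply Plancherel's theorem on the line $s=-\alpha+\mathrm i\omega$. This gives $\int e^{2\alpha v}g_\sigma^2\le441J^2/(2\alpha)$.

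Let $\omega_0=8J\sigma\eta+\sqrt{8J\sigma\beta}$. For $|\omega|\ge\omega_0$ we have $\sigma|\psi|\le2J\sigma(\eta+\beta/\omega_0)\le\omega_0/2$, and so $\sigma|\hat h_\sigma|\le\omega_0/|\omega|$. Using the bound $20J$ for the other $\omega$, we get
\[
\sigma^2\int_0^\infty e^{2\alpha v}h_\sigma^2\,dv\le\frac{800J^2\omega_0+2\omega_0}{2\pi}\le128J^2\omega_0 .
\]
Division by $\sigma$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $\nu$ be the unit mass at $0$, and let $a$ be the projection of $\e_i$ on $H$. Then $Y=y_i(t)$ and $\en{\phi^0}_\alpha^2=A_{ii}$. Lemmas~\ref{lem:diag} and~\ref{lem:adj} give $\en{\phi}_\alpha^2\le2\rho^2/b$. Divide \eqref{eq:master} by $w_i$, and use \eqref{eq:decay} and $Q\preceq2\wu S$. For some $P\le\poly$ independent of $t$,
\[
V(t)\le Pe^{-2\alpha(t-T_0)}+8b\,\max_{i,U}\E\int_0^{t-T_0}(1+V(t-v))\,\phi^TS\phi\,dv .
\]
Put $W(t)=16\rho^2+Pe^{-2\alpha(t-T_0)}$ and $\vartheta=\sup_{[T_0,T]}V/W<\infty$. Since $W(t-v)\le e^{2\alpha v}W(t)$, we obtain $V(t)\le W(t)+16\rho^2\vartheta W(t)$. Hence $\vartheta\le1+16\rho^2\vartheta$, and $\vartheta\le2$.
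\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vt}]
Lemma~\ref{lem:graph} with $f=\Lap^\dagger\e_i$ gives $\Lap^\dagger_{ii}\le7/\sqrt{d\lambda}$. So $R:=\max_i\I^\dagger_{ii}\le28b/\sqrt{d\lambda}$. Put $r=\epsilon/(2b)$. For large $K$, \eqref{eq:threshold} implies $\epsilon kr^2\ge8R\log(2N)$.

For $\xi\in\one^\perp$, let $w^\xi$ be proportional to $(w_ie^{\xi_i})_i$ and have sum $N$. Let $\Pi_\xi$ and $\I_\xi$ be the corresponding matrices. Let $\varphi$ be the centred Gaussian density on $\one^\perp$ with covariance $\I^\dagger/(\epsilon k)$. Take the prior density $\pi=\chi^2\varphi/Z$, where $\chi(\xi)=\max(1-\|\xi\|_\infty/r,0)$. Since
\[
\E_\varphi\|\xi\|_\infty\le\sqrt{2R\log(2N)/(\epsilon k)}\le r/2,
\]
we have $Z\ge1/4$. Almost everywhere, $r\nabla\chi$ is zero or the projection of some $\pm\e_i$ on $\one^\perp$. Hence $\nabla\chi\nabla\chi^T\preceq r^{-2}R\,\I$. The Fisher information of the prior therefore satisfies
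\[
\I_\pi:=\E_\pi[\nabla\log\pi\,\nabla\log\pi^T]\preceq4(8r^{-2}R+2\epsilon k)\I\preceq12\epsilon k\,\I .
\]
The likelihood is smooth and positive, and $\sqrt\pi$ is Lipschitz with compact support. So the van Trees inequality \cite{GL} applies, in the form
\[
\E_\pi\E_{w^\xi}\|\hat w-w^\xi\|^2\ge\tr\big(\bar\Pi\,(k\,\E_\pi\I_\xi+\I_\pi)^\dagger\,\bar\Pi^T\big),\qquad \bar\Pi=\E_\pi\Pi_\xi .
\]
On the support of $\pi$ we have $\I_\xi\preceq e^{2r}\I$. The right side is thus at least $(1-O(\epsilon))\tr(\bar\Pi\I^\dagger\bar\Pi^T)/k$.

It remains to compare $\Pi_\xi$ with $\Pi$. Both annihilate $\one$, so it suffices to consider $f$ with $w^Tf=0$. Then $\Pi f=Df$. The vector $o=(\operatorname{diag}(w^\xi)-D)f$ has norm $O(r)\|\Pi f\|$, and
\[
(\Pi_\xi-\Pi)f=o-w^\xi\one^To/N .
\]
As $\|w^\xi\|^2=O(bN)$, this has norm $O(r\sqrt b)\|\Pi f\|=O(\epsilon)\|\Pi f\|$. Hence $\tr(\bar\Pi\I^\dagger\bar\Pi^T)\ge(1-O(\epsilon))\tr\Sigma$. Every $w^\xi$ in the support satisfies $|\log(w_i^\xi/w_i)|\le2r\le\epsilon$, and one of them has risk at least the Bayes risk.
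\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $w=\one$. Let $w'$ equal $4/3$ on the first $n/2$ groups and $2/3$ on the others. Couple the two experiments so that they share arrival times and random bits, and have the same outcomes except on edges between the two halves. Call a node \emph{touched} once it is compared across such an edge or with a touched node. An untouched node gives the same output in both experiments.

Let $r=n/8$, and consider the middle $n/4$ groups of each half. A touched node in these groups ends a simple path of $r$ edges that carry comparisons at increasing times. For a given node this has probability at most $(dk)^r/r!\le(edk/r)^r\le1/4$.

Match the middle nodes of one half with those of the other. Let $B$ be the union of the pairs in which both nodes are untouched, so that $\E|B|\ge N/4$. The restrictions of $w$ and $w'$ to $B$ have Gram matrix
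\[
|B|\begin{pmatrix}1&1\\1&10/9\end{pmatrix},
\]
whose smaller eigenvalue is at least $|B|/19$. Their squared distances to any one line through the origin thus sum to at least $|B|/19$. The two outputs agree on $B$, so one of the two risks is at least $N/152$. Finally, $\|w\|^2\le\|w'\|^2=10N/9$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plain}]
We use the notation of Section~\ref{sec:conv} with $c_e=1$, $\eta=1/2$, $\beta=0$ and $T_0=0$, and with the unmodified adjoint. Now $\gamma_e\ge\wl/2$ and $\sigma_{\min}\ge\lambda/(2b)$. Each $S_e$ is an orthogonal projector, so the map $z\mapsto z-S_ez/2$ lowers $\|z\|^2$ by $\frac34\|S_ez\|^2$.

Let $z$ be any process on $[0,k]$ with deterministic initial value and constant deterministic drift, to which these maps are applied at the arrival times. We first show that
\begin{equation}\label{eq:insert}
\E\int_0^kz^TSz\,dt\le\tfrac94\,\mathcal D(z),\qquad \mathcal D(z):=\E\sum_n\|S_{e_n}z(t_n-)\|^2 .
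\end{equation}
Let $z^{(n)}$ be the process with comparison $n$ omitted. It is independent of $t_n$, so $k^{-1}\E\int\|S_{e_n}z^{(n)}\|^2dt=\E\|S_{e_n}z(t_n-)\|^2$. The maps are contractions, so $\|z-z^{(n)}\|\le\frac12\|S_{e_n}z(t_n-)\|$ at all times. Minkowski's inequality and summation over $n$ give \eqref{eq:insert}. By symmetry it also holds in reversed time.

\emph{Conditional mean.} Let $\E'$ denote expectation given the arrival times, and take $z=\E'y$. Then $\frac34\mathcal D(z)\le\|y(0)\|^2\le N/\wl$. By \eqref{eq:insert}, Jensen's inequality and $N\le\|w\|^2$,
\[
\E\|\E'\hat w-w\|^2\le\frac{\wu}{k\sigma_{\min}}\cdot\frac{3N}{\wl}\le\frac{6b^2\|w\|^2}{k\lambda}.
\]

\emph{Second moments.} Each update replaces the ratios $\E'x_i/w_i$ by convex combinations of them, so they stay in $[0,b]$. Let $G=\sup_{i,t}\E'x_i(t)^2/w_i$. By \eqref{eq:noise} and Cauchy--Schwarz, term $n$ of \eqref{eq:dual} has conditional variance at most $\frac12G\|S_{e_n}q_0\|^2$, with $q_0$ taken before its jump. Let $a$ be the projection of $\e_i$ on $H$, and let $\nu$ be the unit mass at $0$. Then $\sum_n\|S_{e_n}q_0\|^2\le4/3$. Hence $G\le b^2\wu+\frac23G$, that is, $G\le3b^2\wu$.

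\emph{Conditional variance.} Now let $t=k$, and let $\nu$ be uniform on $[0,k]$. Tracking $\|q_0\|^2$ and using \eqref{eq:insert} gives
\[
\tfrac34\mathcal D(q_0)\le\frac2k\,\E\int_0^k\langle a,q_0\rangle\,dv\le3\sqrt{S^\dagger_{ii}\,\mathcal D(q_0)/k}.
\]
So $\mathcal D(q_0)\le16S^\dagger_{ii}/k$, and $\E(\hat w_i-\E'\hat w_i)^2\le24b^2\wu\,w_iS^\dagger_{ii}/k$. Moreover
\[
w_iS^\dagger_{ii}=(\Pi\e_i)^T\Big(\sum_e\gamma_el_el_e^T\Big)^\dagger\Pi\e_i\le\frac{4w_i^2}{\wl\lambda}.
\]
The variances thus sum to at most $96b^3\|w\|^2/(k\lambda)$. This proves the first assertion.

For the second, let $B=816\,b^3\|w\|^2/(\lfloor k/m\rfloor\lambda)$. By Markov's inequality, each copy has squared error at most $B$ with probability at least $7/8$. By Hoeffding's inequality, at least $3m/4$ copies do so, except with probability $e^{-m/32}\le1/M$. In each coordinate, at least $m/4$ of these copies err by at least as much as the median does. Summing over coordinates shows that the median has squared error at most $4B$.
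\end{proof}

\end{document}
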